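\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qedsymbol}{\rule{1.5ex}{1.5ex}}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\begin{frontmatter}

\title{How much unknown damping can integral action tolerate? A local energy criterion for underactuated mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Integral action can be added to a port-Hamiltonian system with unknown damping, provided that the damping dissipates the shaped energy. In underactuated mechanical systems, friction often does the opposite. This paper determines how much unknown, time-varying damping such a system can tolerate near an equilibrium. Under a stabilisability assumption, the answer is an energy inequality for the linearised motions in which the actuators neither move nor exert force. If it holds, then for each compact set of admissible damping matrices a passivity-based PI controller gives local exponential stability and rejects constant matched disturbances. If it fails, then for some compact set no causal controller keeps the overshoot from a ball of radius $\delta$ within $o(\sqrt\delta)$, even by measuring the damping. This converse is proved for every system when the damping has an internal state. For ordinary viscous damping it is proved for friction in a single passive joint, and for systems whose passive joints have unrestricted damping and outnumber the actuators by at least two.
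\end{abstract}

\end{frontmatter}

\section{Introduction}
Interconnection and damping assignment passivity-based control (IDA-PBC) stabilises an equilibrium by giving the closed loop a port-Hamiltonian (pH) structure whose energy is least there \citep{Ortega2002,Ortega2004}. A constant disturbance displaces this equilibrium. Schemes that restore it have been given by \cite{Donaire2009}; \cite{Donaire2017}; \cite{Ferguson2017a,Ferguson2017b} and, for dynamic disturbances, \cite{Harandi2026}. The scheme of \cite{Ferguson2018} does not use the damping matrix. It needs only an upper bound on the actuated block, and this bound may be arbitrarily large.

That result supposes that the unknown damping dissipates the shaped energy, which is a serious restriction for underactuated mechanical systems. Once the kinetic energy has been shaped, friction can increase the closed-loop Hamiltonian. \cite{Gomez2004} found when a given IDA-PBC design survives, \cite{Woolsey2004} studied the same effect for controlled Lagrangians, and \cite{Delgado2014} avoided the difficulty for a class of systems by using more general energy functions. Each of these results concerns one design method. When the method fails, they do not say whether the fault lies with the method or with the mechanism.

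This paper answers that question near an equilibrium, for time-varying damping matrices and under a stabilisability assumption. Consider the motions of the linearised system that leave rest while the actuators neither move nor exert force, so that they are steered by the damper force $g$ alone. If the damping is bounded by $\bar D$, the criterion is that all of them satisfy
\begin{equation*}
	\text{final energy}+\int g^\top \bar D^{-1}g\,dt\ \geq\ 0 .
\end{equation*}
When this holds, a PI controller around a suitable passive output solves the problem and the closed loop is pH. When it fails, the problem cannot be solved by any causal controller, be it nonlinear, adaptive or informed of the current damping, unless its overshoot is at least comparable to the square root of the initial error. The converse holds for all systems if the damping has an internal state, and in the cases (H2) and (H3) of Section~\ref{main} if it has none.

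The criterion gives an exact formula for the largest tolerable damping bound. It also shows that the number of actuators is decisive. A generic system with more actuators than passive joints tolerates any bounded damping in those joints. A generic system with at least two more passive joints than actuators does so only if its stiffness with the actuators locked is positive semi-definite. Apart from the singular borderline, this is the case in which potential energy shaping already suffices.

\noindent {\bf Notation.} The Euclidean norm is $|\cdot|$ and $\norm{x}_\Lambda^2=x^\top\Lambda x$. Gradients are column vectors and $X^+$ is the pseudoinverse of $X$. With $n=m+s$, we put $G=\col(I_m,0_{s\times m})$ and $E=\col(0_{m\times s},I_s)$. The blocks of $M\in\mathbb{R}^{n\times n}$ are $M_{aa}=G^\top MG$, $M_{au}=G^\top ME$ and $M_{uu}=E^\top ME$.

\section{Problem formulation}\label{probform}
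Consider a mechanical system with $m\geq1$ actuated and $s\geq1$ passive coordinates,
\begin{equation}\label{plant}
	\begin{split}
		\dot q&=\nabla_p\mathcal{H},\qquad
		\dot p=-\nabla_q\mathcal{H}+Bf+G(u-d),\\
		\begin{bmatrix} f\\ \dot z\end{bmatrix}
		&=-D(t)\begin{bmatrix} B^\top\dot q\\ z\end{bmatrix},\\
		\mathcal{H}&=\tfrac12p^\top\mathbf{M}^{-1}(q)p+V(q)+\tfrac12|z|^2,
	\end{split}
\end{equation}
where $q,p\in\mathbb{R}^n$, the functions $\mathbf{M}>0$ and $V$ are smooth, and $d\in\mathbb{R}^m$ is a constant disturbance. The known matrix $B\in\mathbb{R}^{n\times n_d}$ locates the dampers and $f$ is their force. The unmeasured state $z\in\mathbb{R}^k$ is the velocity of any internal inertia, such as a lubricant, that touches the mechanism only through viscous forces. Ordinary viscous damping is the case $k=0$.

We write $x=\col(q,p)$ and $\chi=\col(x,z)$. The target is $\chi=0$ and $\nabla V(0)=0$, any constant holding force being absorbed into $d$. Let $M=\mathbf{M}(0)$ and $K=\nabla^2V(0)$. No sign is imposed on $K$.

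The damping $D(t)$ is unknown and piecewise continuous. Prior knowledge is expressed by a matrix $\Lambda=\Lambda^\top\geq0$, through the class
\begin{equation}\label{class}
	\mathbb{D}=\{D=D^\top>0:\ \Lambda^{1/2}D_{11}\Lambda^{1/2}<I\},
\end{equation}
where $D_{11}$ is the leading $n_d\times n_d$ block. An invertible $\Lambda$ imposes $D_{11}<\Lambda^{-1}$, and a singular one bounds only part of $D_{11}$. Two choices, with $0<\rho\leq\infty$, are of particular interest.
\begin{itemize}
	\item \emph{Case P:} $B=E$ and $\Lambda=\rho^{-1}I_s$. The damping acts on the passive joints and is less than $\rho$.
	\item \emph{Case A:} $B=I_n$ and $\Lambda=\rho^{-1}GG^\top$. The damping acts everywhere and its actuated block is less than $\rho$. This is the type of bound used by \cite{Ferguson2018}.
\end{itemize}

\begin{assum}\label{AssStab}
	There is no $\lambda\in\mathbb{C}$ and nonzero $w\in\mathbb{C}^s$ with $(\lambda^2M+K)Ew=0$ and $\lambda B^\top Ew=0$.
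\end{assum}
If this fails, $\pm\lambda$ are uncontrollable eigenvalues of the linearisation for every constant $D$. In Cases P and A the assumption says only that $KE$ has rank $s$.

\textbf{Problem statement:}
For a compact set $\mathcal{D}\subset\mathbb{D}$, find a dynamic feedback of $x$, with state $x_c\in\mathbb{R}^m$, such that:
\begin{itemize}
	\item $(\chi,x_c)=(0,d)$ is locally exponentially stable, uniformly in $d$ and in all signals $D(t)\in\mathcal{D}$;
	\item near this point the closed loop is pH, with a Hamiltonian that does not depend on $D$;
	\item neither $D(t)$ nor $d$ is used by the controller.
\end{itemize}
The class $\mathbb{D}$ is called \emph{tolerable} if this can be done for every compact $\mathcal{D}\subset\mathbb{D}$.

The negative results apply to a much weaker objective. A \emph{causal controller} is any rule that selects the input up to time $t$ from $\chi(0)$ and the damping up to time $t$. It may therefore use the whole state, unlimited memory and the current value of $D$. It is \emph{confining} for $\mathcal{D}$ if, when $d=0$ and $\delta$ is small, every solution with $|\chi(0)|\leq\delta$ and $D(t)\in\mathcal{D}$ exists for all $t\geq0$ and satisfies
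\begin{equation}\label{confine}
	|\chi(t)|\leq\beta(\delta),\qquad\text{where }\lim_{\delta\to0}\beta(\delta)^2/\delta=0 .
\end{equation}
Convergence is not required and the input is not restricted. Any solution of the problem, started at $x_c(0)=0$, is confining with $\beta$ linear.

\section{Previous work}
The controller of \cite{Ferguson2018} applies to pH systems whose Hamiltonian has a minimum at the target and whose damping matrix satisfies $R\geq0$. Its only requirement on $R$ is $R_{aa}<3D_{c_3}$, where $D_{c_3}$ is a gain. If $K_{uu}>0$, a stiff spring on the actuated coordinates brings \eqref{plant} to this form locally.

If $K_{uu}$ has a negative eigenvalue, IDA-PBC must also change the inertia. It assigns $\mathcal{H}_d=\frac12p^\top M_d^{-1}p+V_d$ and, for $k=0$, the physical damping $R_p=BDB^\top$ contributes $-p^\top M_d^{-1}R_p\mathbf{M}^{-1}p$ to $\dot{\mathcal{H}}_d$. Damping injection can dominate this term only if
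\begin{equation}\label{dissCond}
	E^\top(R_p\mathbf{M}^{-1}M_d+M_d\mathbf{M}^{-1}R_p)E\geq0,
\end{equation}
which is the dissipation condition of \cite{Gomez2004}. Exact conditions for IDA-PBC without physical damping are given by \cite{Chang2013}.

In linear robust control, rendering a port passive by feedback is a solved problem \citep{Sun1994}, and inequality \eqref{lmi} below is of that standard type. The closest converse is due to \cite{Savkin1995}: when the uncertainty comprises all signals that obey integral quadratic constraints, nonlinear feedback does no better than linear feedback. Related converse passivity theorems are in \cite{Khong2018}. For memoryless time-varying parameters, nonlinear feedback can do better \citep{Blanchini1999}. For constant parameters in discrete time it can stabilise any compact set of stabilisable systems \citep{Shakouri2026}.

The present work adds a physical criterion for the feasibility of \eqref{lmi}, and a converse that needs only symmetric linear dampers with one internal state or none. The converse also covers controllers that know the damping.

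\section{Main result}\label{main}
A \emph{locked motion} is a smooth pair $w(t)\in\mathbb{R}^s$, $g(t)\in\mathbb{R}^{n_d}$ with
\begin{equation}\label{locked}
	ME\ddot w+KEw=Bg .
\end{equation}
It is a motion of the linearised mechanism with $q=Ew$ and $u=d$, in which the damper force $g$ is treated as free. Its energy is
\begin{equation}
	\mathcal{E}(w,\dot w)=\tfrac12\dot w^\top M_{uu}\dot w+\tfrac12w^\top K_{uu}w,
\end{equation}
and $\dot{\mathcal{E}}=g^\top B^\top E\dot w$. The motion \emph{starts from rest} if it is defined on $(-\infty,0]$, $g$ is square integrable and $(w,\dot w)\to0$ as $t\to-\infty$. The \emph{energy condition} is that
\begin{equation}\label{energy}
	\mathcal{I}\triangleq\mathcal{E}(w(0),\dot w(0))+\int_{-\infty}^0\norm{g}_\Lambda^2\,dt\ \geq\ 0
\end{equation}
for every locked motion that starts from rest. Proposition~\ref{PropSuff} shows that this condition is sufficient and Proposition~\ref{PropNec} shows when it is necessary.

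The first step is to construct a passive output. Define
\begin{equation*}
	A=\begin{bmatrix}0&M^{-1}\\-K&0\end{bmatrix},\quad
	\mathbf{G}=\begin{bmatrix}0\\G\end{bmatrix},\quad
	\mathbf{B}=\begin{bmatrix}0\\B\end{bmatrix},
\end{equation*}
together with $C=[\,0\ \ B^\top M^{-1}]$ and $A_\epsilon=A-\epsilon^2\mathbf{B}C$. The separation argument below is modelled on the proof of the Kalman--Yakubovich--Popov lemma by \cite{Rantzer1996}.

\begin{prop}\label{PropLMI}
	Let Assumption~\ref{AssStab} and the energy condition hold. For every sufficiently small $\epsilon>0$ there is $P=P^\top>0$ such that
	\begin{equation}\label{lmi}
		x^\top P(A_\epsilon x+\mathbf{B}\varphi)<\varphi^\top Cx+\norm{\varphi}_\Lambda^2+\epsilon|\varphi|^2
	\end{equation}
	for all $(x,\varphi)\neq0$ with $\mathbf{G}^\top Px=0$.
\end{prop}

\begin{pf}
	Replacing $K$ by $K+\kappa GG^\top$ changes neither the hypotheses nor the claim. If $(K+\mathrm{i}GG^\top)q=0$, the imaginary part of $q^*(K+\mathrm{i}GG^\top)q$ gives $G^\top q=0$, and Assumption~\ref{AssStab} with $\lambda=0$ gives $q=0$. Hence $\det(K+\kappa GG^\top)$ is a nonzero polynomial in $\kappa$, and we may take $K$ to be invertible.

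	For $(\xi,\varphi)$ with $\mathbf{G}^\top\xi=0$, put
	\begin{equation*}
		\xi'=A_\epsilon^\top\xi+C^\top\varphi,\quad
		\pi=\varphi^\top\mathbf{B}^\top\xi+\norm{\varphi}_\Lambda^2+\epsilon|\varphi|^2 .
	\end{equation*}
	With $v=\mathbf{B}^\top\xi$ and $g=\varphi-\epsilon^2v$,
	\begin{equation}\label{supply}
		\begin{split}
			\pi&=g^\top v+\norm{g}_\Lambda^2+\Delta(\varphi,v),\\
			\Delta&=\epsilon|\varphi|^2+\epsilon^2|v|^2+2\epsilon^2\varphi^\top\Lambda v-\epsilon^4\norm{v}_\Lambda^2 .
		\end{split}
	\end{equation}
	Take $\epsilon$ small enough that $\Delta$ is positive definite. Setting $Q=P^{-1}$ and $x=Q\xi$, and changing the sign of $\varphi$, turns \eqref{lmi} into
	\begin{equation}\label{dualLmi}
		\xi^\top Q\xi'<\pi\quad\text{for }(\xi,\varphi)\neq0,\ \mathbf{G}^\top\xi=0 .
	\end{equation}

	Let $\mathcal{C}$ be the compact convex hull of the pairs $(\xi'\xi^\top+\xi\xi'^\top,\pi)$ with $|\xi|^2+|\varphi|^2=1$. Suppose that $\mathcal{C}$ misses the closed convex cone $\{(Y,\pi):Y\geq0,\ \pi\leq0\}$. Strict separation gives $Q\geq0$ and $\gamma\geq0$ with $\frac12\operatorname{tr}(QY)<\gamma\pi$ on $\mathcal{C}$. By compactness both may be perturbed to be strictly positive, and scaling gives \eqref{dualLmi}.

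	It remains to exclude an intersection. An intersection provides finitely many $(\xi_i,\varphi_i)$, not all zero, with
	\begin{equation*}
		Y=\sum_i(\xi_i'\xi_i^\top+\xi_i\xi_i'^\top)\geq0,\qquad\sum_i\pi_i\leq0 .
	\end{equation*}
	The second inequality forces $X=\sum_i\xi_i\xi_i^\top\neq0$. Let $\Theta=(\sum_i\varphi_i\xi_i^\top)X^+$, so that $\sum_i(\varphi_i-\Theta\xi_i)\xi_i^\top=0$. Replacing $\varphi_i$ by $\Theta\xi_i$ leaves $Y$ unchanged and does not increase $\sum_i\pi_i$. We therefore set $\varphi=\Theta\xi$, which makes $g$ a linear function of $\xi$ and gives
	\begin{equation*}
		Y=FX+XF^\top,\qquad F=A_\epsilon^\top+C^\top\Theta .
	\end{equation*}
	If $Xa=0$ then $a^\top Ya=0$, so $Ya=0$ and $XF^\top a=0$. Thus $\mathcal{V}=\operatorname{im}X$ is $F$-invariant, contains $\operatorname{im}Y$ and lies in $\ker\mathbf{G}^\top$.

	A solution of $\dot\xi=F\xi$ in $\mathcal{V}$ can be written as $\xi=\col(-Kq,\dot q)$, where
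	\begin{equation}\label{dualMech}
		M\ddot q+Kq=Bg,\qquad G^\top\dot q=0,\qquad v=B^\top\dot q .
	\end{equation}
	Its energy is $\xi^\top S\xi$ with $S=\frac12\operatorname{diag}(K^{-1},M)$, and $2\xi^\top SF\xi=g^\top v$. Write $Y=\sum_j\eta_j\eta_j^\top$ with $\eta_j\in\mathcal{V}$. For every $T>0$,
	\begin{equation}\label{gram}
		\int_{-T}^0e^{Ft}Ye^{F^\top t}dt=X-e^{-FT}Xe^{-F^\top T}\leq X .
	\end{equation}
	Each $e^{Ft}\eta_j$ is therefore square integrable on $(-\infty,0]$ and decays exponentially as $t\to-\infty$. By \eqref{dualMech} it has $G^\top q=0$, so it is a locked motion that starts from rest. Using \eqref{gram} and then \eqref{energy},
	\begin{equation*}
		\begin{split}
			&\sum_i\big(g_i^\top v_i+\norm{g_i}_\Lambda^2\big)
			=\operatorname{tr}(SY)+\sum_i\norm{g(\xi_i)}_\Lambda^2\\
			&\qquad\geq\sum_j\Big(\eta_j^\top S\eta_j+\int_{-\infty}^0\norm{g(e^{Ft}\eta_j)}_\Lambda^2dt\Big)\geq0 .
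		\end{split}
	\end{equation*}
	Since $\sum_i\pi_i\leq0$, equation \eqref{supply} shows that $\varphi$, $v$ and $g$ vanish on $\mathcal{V}$. An eigenvector of $F$ in the complexification of $\mathcal{V}$ then gives $q\neq0$ with $(\lambda^2M+K)q=0$, $\lambda G^\top q=0$ and $\lambda B^\top q=0$. As $K$ is invertible, $\lambda\neq0$. This contradicts Assumption~\ref{AssStab}.
	\hfill\qedsymbol
\end{pf}

Condition \eqref{dualLmi} is a linear matrix inequality in $Q$, so $P$ can be computed without solving matching equations. The output $\mathbf{G}^\top Px$ mixes positions and momenta. This makes the plant strictly passive, and the classical integrator of \cite{Ortega2004} is then enough.

\begin{prop}\label{PropSuff}
	Let Assumption~\ref{AssStab} and the energy condition hold, let $k\geq0$ and let $\mathcal{D}\subset\mathbb{D}$ be compact. There exist $P>0$, $k_p>0$ and $\bar c>0$ such that, for every $k_i>0$, the controller
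	\begin{equation}\label{controlLaw}
		y=\mathbf{G}^\top Px,\qquad u=-k_py+x_c,\qquad\dot x_c=-k_iy
	\end{equation}
	and the function
	\begin{equation}
		\mathcal{W}=\tfrac12\norm{x}_P^2+\tfrac12|z|^2+\tfrac1{2k_i}|x_c-d|^2
	\end{equation}
	have the following properties.
	\begin{enumerate}[label=(\roman*)]
		\item On $\{\mathcal{W}\leq\bar c\}$ the closed loop has the pH form
		\begin{equation}\label{closed}
			\begin{bmatrix}\dot\chi\\ \dot x_c\end{bmatrix}
			=\begin{bmatrix}\mathcal{F}(\chi,D)&k_i\bar G\\-k_i\bar G^\top&0\end{bmatrix}\nabla\mathcal{W},
		\end{equation}
		where $\bar G=\col(\mathbf{G},0_{k\times m})$ and $\mathcal{F}+\mathcal{F}^\top<0$ for $D\in\mathcal{D}$.
		\item This set is forward invariant and $(0,d)$ is exponentially stable on it, uniformly in $d$ and $D(t)\in\mathcal{D}$.
		\item If $\mathbf{M}$ is constant and $V$ is quadratic, these properties are global.
	\end{enumerate}
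\end{prop}

\begin{pf}
	Consider first the linearised system. Put $v=Cx$ and $\nu=\col(v,z)$. The Cauchy--Schwarz inequality gives $\norm{f}_\Lambda^2\leq\norm{\Lambda^{1/2}D_{11}\Lambda^{1/2}}\,\nu^\top D\nu$. By compactness of $\mathcal{D}$, there is $c_0>0$ with
	\begin{equation}\label{slack}
		f^\top v+z^\top\dot z+\norm{f}_\Lambda^2=-\nu^\top D\nu+\norm{f}_\Lambda^2\leq-2c_0|\nu|^2 .
	\end{equation}
	Let $\varphi=f+\epsilon^2v$, so that $A_\epsilon x+\mathbf{B}\varphi=Ax+\mathbf{B}f$. Since $|f|\leq\norm{D}|\nu|$, we can fix $\epsilon$ so small that the right side of \eqref{lmi} is at most $f^\top v+\norm{f}_\Lambda^2+c_0|\nu|^2$ for all $D\in\mathcal{D}$. Take $P$ from Proposition~\ref{PropLMI}. By Finsler's lemma there are $k_p,c_1>0$ such that, for all $x$,
	\begin{equation*}
		\begin{split}
			x^\top P(Ax+\mathbf{B}f)&\leq f^\top v+\norm{f}_\Lambda^2+c_0|\nu|^2\\
			&\quad+k_p|y|^2-c_1|x|^2 .
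		\end{split}
	\end{equation*}
	Together with \eqref{slack}, this yields
	\begin{equation}\label{strict}
		x^\top P(Ax+\mathbf{B}f-k_p\mathbf{G}y)+z^\top\dot z\leq-c_1|x|^2-c_0|z|^2 .
	\end{equation}

	Now let $\tilde d=x_c-d$. The nonlinear closed loop is $\dot\chi=\mathcal{A}(\chi,D)\chi+\bar G\tilde d$, where $\mathcal{A}$ is continuous, does not involve $k_i$ or $d$, and equals the linearisation at $\chi=0$. Put $\bar P=\operatorname{diag}(P,I_k)$ and $\mathcal{F}=\mathcal{A}\bar P^{-1}$, which gives \eqref{closed}. By \eqref{strict}, $\mathcal{F}+\mathcal{F}^\top$ is negative definite at $\chi=0$. It is therefore uniformly negative definite for $D\in\mathcal{D}$ and $\frac12\chi^\top\bar P\chi\leq\bar c$, if $\bar c$ is small. This proves (i).

	On $\{\mathcal{W}\leq\bar c\}$ we have $\dot{\mathcal{W}}\leq-c_2|\chi|^2$ for some $c_2>0$, so the set is invariant. There $G^\top\dot p=\tilde d+O(|\chi|)$ and $\dot x_c=O(|\chi|)$, so that
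	\begin{equation*}
		\tfrac{d}{dt}(\tilde d^\top G^\top p)\geq\tfrac12|\tilde d|^2-c_3|\chi|^2
	\end{equation*}
	for some $c_3$. For small $\mu>0$, the function $\mathcal{W}-\mu\tilde d^\top G^\top p$ is a positive definite quadratic form in $(\chi,\tilde d)$ whose derivative is bounded by a negative definite one. This proves (ii). In case (iii), $\mathcal{A}$ does not depend on $\chi$ and $\bar c$ is arbitrary.
	\hfill\qedsymbol
\end{pf}

Since $\bar c$ does not depend on $k_i$, disturbances of any prescribed size are accommodated by increasing $k_i$. The estimates are pointwise, so $D$ may also depend on the state. Further friction in the actuated joints, bounded by a known multiple of $|\chi|$, is absorbed by increasing $k_p$.

We now turn to necessity. A locked motion on $[-T,0]$, together with a smooth function $\zeta(t)\in\mathbb{R}^k$, is called \emph{dissipative} if
\begin{equation}\label{dissip}
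	\tfrac{d}{dt}\big(\mathcal{E}+\tfrac12|\zeta|^2\big)<-\norm{g}_\Lambda^2\quad\text{on }[-T,0].
\end{equation}
Its state is $\sigma=(w,\dot w,\zeta)$. The next result replaces an arbitrary controller by a convex function of $\sigma$. It combines the classical reciprocity of mechanical systems with the idea of an extremal norm \citep{Barabanov1988}.

\begin{prop}\label{PropNorm}
	Let Assumption~\ref{AssStab} hold and let every compact $\mathcal{D}\subset\mathbb{D}$ admit a confining causal controller. Then every nonzero subspace $\mathcal{S}\subset\mathbb{R}^{2s+k}$ carries a nonzero seminorm $N$ such that
	\begin{equation}\label{mono}
		N(\sigma(0))\leq N(\sigma(-T))
	\end{equation}
	for every dissipative motion with both end states in $\mathcal{S}$.
\end{prop}

\begin{pf}
	First, every dissipative motion is produced by an admissible damping. Put $\nu=\col(B^\top E\dot w,\zeta)$ and $\phi=\col(g,\dot\zeta)$. By \eqref{dissip}, $-\phi^\top\nu>\norm{g}_\Lambda^2$, and in particular $\nu\neq0$. The matrix
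	\begin{equation}\label{Dsigma}
		D_\sigma=\frac{\phi\phi^\top}{-\phi^\top\nu}+\mu\Big(I-\frac{\nu\nu^\top}{|\nu|^2}\Big),\qquad\mu>0,
	\end{equation}
	is continuous in $t$, is positive definite and satisfies $\phi=-D_\sigma\nu$. For small $\mu$ its values form a compact subset of $\mathbb{D}$.

	Next, define the pairing
	\begin{equation*}
		\langle\chi,\sigma\rangle=p^\top E\dot w-q^\top KEw+z^\top\zeta .
	\end{equation*}
	Since $KE$ has rank $s$, the functional $\langle\cdot,\sigma\rangle$ vanishes only for $\sigma=0$. Let the plant run on $[t_0,t_0+T]$ with the reversed damping $D_\sigma(t_0-t)$ and any input. For the linearised plant, \eqref{locked} and $G^\top E=0$ give
	\begin{equation*}
		\begin{split}
			\tfrac{d}{dt}\langle\chi(t),\sigma(t_0-t)\rangle
			&=\big(f^\top B^\top E\dot w+\dot z^\top\zeta\big)\\
			&\quad-\big(\dot q^\top Bg+z^\top\dot\zeta\big)=0,
		\end{split}
	\end{equation*}
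	because both brackets equal $-\col(B^\top\dot q,z)^\top D_\sigma\nu$. The nonlinear terms of \eqref{plant} are $O(|\chi|^2)$ and do not contain $u$. Hence, as long as $|\chi|\leq1$,
	\begin{equation}\label{recip}
		\big|\langle\chi(t_0),\sigma(0)\rangle-\langle\chi(t_0+T),\sigma(-T)\rangle\big|\leq c_\sigma\sup|\chi|^2,
	\end{equation}
	where $c_\sigma$ depends only on the plant and the dissipative motion.

	Choose compact sets $\mathcal{D}_1\subset\mathcal{D}_2\subset\cdots\subset\mathbb{D}$ that eventually contain any given compact subset of $\mathbb{D}$. For each $j$, take a confining controller for $\mathcal{D}_j$ and a radius $\delta_j\leq1$ whose bound $\beta_j$ in \eqref{confine} satisfies $\beta_j^2\leq\delta_j/j$. Let $\Omega_j$ be the set of states reached under this controller from $|\chi(0)|\leq\delta_j$, at any time and with any damping signal in $\mathcal{D}_j$. Define the norm
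	\begin{equation*}
		N_j(\sigma)=\sup_{\chi\in\Omega_j}|\langle\chi,\sigma\rangle| .
	\end{equation*}
	Fix a dissipative motion and let $j$ be so large that $D_\sigma$ takes values in $\mathcal{D}_j$. If a point of $\Omega_j$ is reached at time $t_0$, continue its damping signal by $D_\sigma(t_0-t)$. By causality $\chi(t_0)$ is unchanged, and $\chi(t_0+T)\in\Omega_j$. Thus \eqref{recip} gives
	\begin{equation}\label{approxMono}
		N_j(\sigma(0))\leq N_j(\sigma(-T))+c_\sigma\delta_j/j .
	\end{equation}
	Let $\mu_j$ be the maximum of $N_j$ on the unit sphere of $\mathcal{S}$. As $\Omega_j$ contains the ball of radius $\delta_j$, the ratio $\mu_j/\delta_j$ is bounded away from zero. The functions $N_j/\mu_j$ are $1$-Lipschitz on $\mathcal{S}$, so a subsequence converges locally uniformly to a seminorm $N$ with maximum one on that sphere. Dividing \eqref{approxMono} by $\mu_j$ gives \eqref{mono}.
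	\hfill\qedsymbol
\end{pf}

A motion that violates \eqref{energy} need not be dissipative, since its energy may rise before it falls. It becomes dissipative if it can borrow energy from a reservoir. An internal state of the damper is one such reservoir. When there are enough passive joints the mechanism supplies its own, in the form of a fast whirl that the actuators do not feel.

\begin{prop}\label{PropNec}
	Let Assumption~\ref{AssStab} hold, together with one of the following:
	\begin{enumerate}[label=(H\arabic*),leftmargin=*]
		\item $k\geq1$;
		\item $k=0$, $s\geq m+2$, and $BL=E$, $\Lambda L=0$ for some matrix $L$, as in Case A or in Case P with $\rho=\infty$;
		\item $k=0$ and $s=1$, in Case P.
	\end{enumerate}
	If every compact $\mathcal{D}\subset\mathbb{D}$ admits a confining causal controller, then the energy condition holds.
\end{prop}

\begin{pf}
	The final states $(w(0),\dot w(0))$ of locked motions that start from rest form a subspace $\mathcal{S}_0$. By time invariance it also contains all earlier states of these motions. Fix such a motion and a number
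	\begin{equation*}
		h_0>\sup_{t\leq0}\Big(\mathcal{E}(w(t),\dot w(t))+\int_{-\infty}^t\norm{g}_\Lambda^2\Big)\geq0 .
	\end{equation*}
	Given $T>0$, put
	\begin{equation*}
		h(t)=h_0-\int_{-\infty}^t\norm{g}_\Lambda^2-\eta(t+T),
	\end{equation*}
	with $\eta>0$ so small that $h>\mathcal{E}(w,\dot w)$ on $[-T,0]$.

	\emph{Case (H1).} Let $\zeta_0\in\mathbb{R}^k$ be a unit vector and $e=(0,0,\zeta_0)$. Take $N$ from Proposition~\ref{PropNorm} with $\mathcal{S}=\mathcal{S}_0\times\mathbb{R}\zeta_0$. The choice $\zeta=\sqrt{2(h-\mathcal{E})}\,\zeta_0$ makes the total energy equal to $h$, so the motion is dissipative. Apply \eqref{mono}, let $\eta\to0$ and then let $T\to\infty$. The result is
	\begin{equation}\label{key}
		N\Big(\hat\sigma+\sqrt{2(h_0-\hat{\mathcal{I}})}\,e\Big)\leq\sqrt{2h_0}\,N(e),
	\end{equation}
	where $\hat\sigma=(w(0),\dot w(0),0)$ and $\hat{\mathcal{I}}=\mathcal{I}$.

	If $N(e)=0$, then \eqref{key} gives $N(\hat\sigma)=0$ for every motion, and $N$ vanishes on $\mathcal{S}$. Hence $N(e)>0$. The motion $(-w,-g)$ gives \eqref{key} with $-\hat\sigma$ in place of $\hat\sigma$. Averaging the two inequalities and using convexity of $N$,
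	\begin{equation}\label{average}
		\sqrt{2(h_0-\hat{\mathcal{I}})}\,N(e)\leq\sqrt{2h_0}\,N(e).
	\end{equation}
	Therefore $\hat{\mathcal{I}}\geq0$.

	\emph{Case (H2).} We construct the whirl and derive \eqref{key} again. Give $\mathbb{R}^s$ the inner product defined by $M_{uu}$. Let
	\begin{equation}\label{pencil}
		Z(\lambda)=\lambda^2M_{au}+K_{au},
	\end{equation}
	and let $\mathcal{U}$ be the span of the kernels of $Z(\lambda)$ for real $\lambda$. Then $K_{au}\mathcal{U}\subset M_{au}\mathcal{U}$. Each kernel contains an orthonormal pair, because $s\geq m+2$. A limit of such pairs as $\lambda\to\infty$ spans a plane $\mathcal{N}\subset\mathcal{U}\cap\ker M_{au}$. Let $\Pi$ be the orthogonal projection onto $\mathcal{N}$. Choose a linear map $\Gamma:\mathcal{U}\to\mathcal{U}$ with $M_{au}\Gamma=-K_{au}$ on $\mathcal{U}$. Replacing it by $(I-\Pi)\Gamma$, we may assume $\Pi\Gamma=0$.

	For any smooth $r(t)\in\mathcal{N}$, the solution of
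	\begin{equation}\label{whirl}
		\dot\omega=a+r,\qquad\dot a=\Gamma\omega,\qquad\omega(-T)=a(-T)=0
	\end{equation}
	satisfies $\Pi a=0$ and $M_{au}\ddot\omega+K_{au}\omega=0$. Thus $\omega$ is a locked motion with force $L(M_{uu}\ddot\omega+K_{uu}\omega)$. Since $\Lambda L=0$, adding it to $(w,g)$ does not change $\norm{g}_\Lambda$.

	If $r$ vanishes near $-T$, then $\omega$ extends by zero to a motion that starts from rest. Any $r$ can be modified in this way with an arbitrarily small effect on $(\omega(0),\dot\omega(0))$. As $\mathcal{S}_0$ is closed, this state lies in $\mathcal{S}_0$ for every $r$. Taking $r$ constant and $T\to0$ shows that $\{0\}\times\mathcal{N}\subset\mathcal{S}_0$.

	Take $N$ from Proposition~\ref{PropNorm} with $\mathcal{S}=\mathcal{S}_0$. Let $r_0$ maximise $N(0,\cdot)$ on the unit circle of $\mathcal{N}$, and put $e=(0,r_0)$. Identify $\mathcal{N}$ isometrically with $\mathbb{C}$ so that $r_0=1$. For $(\omega,a)$ near zero, define
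	\begin{equation*}
		\ell(t,\omega,a)=\sqrt{2h-2\mathcal{E}\big(w+\omega,(I-\Pi)\dot w+a\big)} .
	\end{equation*}
	Because $h>\mathcal{E}(w,\dot w)$, the function $\psi(t)=\Pi\dot w(t)/\ell(t,0,0)$ has modulus less than one. Put
	\begin{equation*}
		\theta_j(t)=\frac{\exp(\mathrm{i}\phi_j(t))+\psi(t)}{1+\overline{\psi(t)}\exp(\mathrm{i}\phi_j(t))},
	\end{equation*}
	which has modulus one. This M\"obius map is onto the unit circle, so there are affine phases $\phi_j$, with slopes tending to infinity, for which $\theta_j(-T)=\theta_j(0)=1$. Its mean over the circle is $\psi$, so
	\begin{equation}\label{weak}
		\sup_{t\in[-T,0]}\Big|\int_{-T}^t\ell(\cdot,0,0)\,(\theta_j-\psi)\Big|\to0 .
	\end{equation}
	Solve \eqref{whirl} with
	\begin{equation*}
		\begin{split}
			r&=\ell(t,\omega,a)\theta_j-\Pi\dot w\\
			&=\big(\ell(t,\omega,a)-\ell(t,0,0)\big)\theta_j+\ell(t,0,0)(\theta_j-\psi).
		\end{split}
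	\end{equation*}
	By \eqref{weak} and Gronwall's inequality, the solution exists on $[-T,0]$ for large $j$ and $(\omega,a)\to0$ uniformly.

	The velocity of $w+\omega$ is the orthogonal sum of $(I-\Pi)\dot w+a$ and $\ell\theta_j$. Its energy is therefore exactly $h$. It is a dissipative motion, and its end states lie in $\mathcal{S}_0$. Apply \eqref{mono} and let $j\to\infty$, $\eta\to0$ and $T\to\infty$, in that order. This gives \eqref{key} with
	\begin{equation*}
		\hat\sigma=\big(w(0),(I-\Pi)\dot w(0)\big),\quad
		\hat{\mathcal{I}}=\mathcal{I}-\tfrac12\norm{\Pi\dot w(0)}_{M_{uu}}^2 .
	\end{equation*}
	If $N(e)=0$, then $N$ vanishes on $\{0\}\times\mathcal{N}$ and on every $\hat\sigma$, hence on $\mathcal{S}_0$. So $N(e)>0$, and \eqref{average} follows as before. Thus $\mathcal{I}\geq\hat{\mathcal{I}}\geq0$.

	\emph{Case (H3).} Locked motions satisfy $M_{au}\ddot w+K_{au}w=0$. Suppose first that $(M_{au},K_{au})\neq0$. A nonzero motion that starts from rest exists only if $K_{au}=-\lambda^2M_{au}$ for some $\lambda>0$, and it is then a multiple of $w=\exp(\lambda t)$. For this motion $g=-c^\star\dot w$, and
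	\begin{equation}\label{cstar}
		c^\star=-\lambda M_{uu}-\frac{K_{uu}}{\lambda},\qquad
		\mathcal{I}=\frac{\lambda c^\star}{2}\Big(\frac{c^\star}{\rho}-1\Big).
	\end{equation}
	Hence \eqref{energy} fails exactly when $0<c^\star<\rho$. If instead $(M_{au},K_{au})=0$, it can fail only when $K_{uu}<0$. In that case $M_{uu}\lambda^2+c\lambda+K_{uu}$ has a positive root for every $c\in(0,\rho)$.

	In both situations a failure produces a locked motion $w=\exp(\lambda t)$, $g=-c\dot w$ with $\lambda>0$ and $0<c<\rho$. This motion is dissipative, and its state grows along a line. Taking that line as $\mathcal{S}$ contradicts \eqref{mono}.
	\hfill\qedsymbol
\end{pf}

The two halves combine into the main conclusion.

\begin{cor}\label{CorMain}
	Under Assumption~\ref{AssStab} and one of (H1)--(H3), the following are equivalent:
	\begin{enumerate}[label=(\roman*)]
		\item the energy condition \eqref{energy} holds;
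		\item for every compact $\mathcal{D}\subset\mathbb{D}$, a PI controller \eqref{controlLaw} solves the problem of Section~\ref{probform};
		\item $\mathbb{D}$ is tolerable;
		\item every compact $\mathcal{D}\subset\mathbb{D}$ admits a confining causal controller.
	\end{enumerate}
	If $\Lambda=\rho^{-1}\Lambda_0$ with $0<\rho<\infty$, they hold if and only if
	\begin{equation}\label{margin}
		\rho\leq\rho^\star\triangleq\inf\frac{\int_{-\infty}^0\norm{g}_{\Lambda_0}^2dt}{-\mathcal{E}(w(0),\dot w(0))} .
	\end{equation}
	The infimum is over the locked motions that start from rest and end with negative energy, and is infinite if there are none.
\end{cor}

\begin{pf}
	Proposition~\ref{PropSuff} gives (i)$\Rightarrow$(ii), the implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate, and Proposition~\ref{PropNec} gives (iv)$\Rightarrow$(i). Formula \eqref{margin} restates \eqref{energy}.
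	\hfill\qedsymbol
\end{pf}

In particular, measuring the damping in real time does not raise $\rho^\star$. For a linear plant the right side of \eqref{recip} is zero, so (iv) may be weakened to the existence of any finite bound $\beta$ for one $\delta$.

The next corollary evaluates the criterion when the passive damping is unrestricted. Its rank conditions hold for generic $(M_{au},K_{au})$, when $s<m$ in part (i) and when $s>m$ in part (ii).

\begin{cor}\label{CorCount}
	Let Assumption~\ref{AssStab} hold and let $Z$ be given by \eqref{pencil}.
	\begin{enumerate}[label=(\roman*)]
		\item If $Z(\lambda)$ has rank $s$ whenever $\operatorname{Re}\lambda>0$, then Case P with $\rho=\infty$ is tolerable.
		\item Let $s>m$, and let $M_{au}$ and every $Z(\lambda)$, $\lambda\in\mathbb{C}$, have rank $m$. Suppose that $k\geq1$ or $s\geq m+2$. Then Case P with $\rho=\infty$ is tolerable if and only if $K_{uu}\geq0$. The same is true of Case A, for every $\rho$.
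	\end{enumerate}
\end{cor}

\begin{pf}
	In (i), locked motions satisfy $Z(\frac{d}{dt})w=0$. A nonzero $s\times s$ minor of $Z$ annihilates $w$, so $w$ is an exponential polynomial. If it starts from rest, its exponents have positive real part. The leading coefficient belonging to an exponent $\lambda$ lies in $\ker Z(\lambda)$, so $w=0$ and \eqref{energy} holds.

	In (ii), $K_{uu}\geq0$ clearly implies \eqref{energy}. Conversely, the solutions of
	\begin{equation*}
		\ddot w=-M_{au}^+K_{au}w+r,\qquad r(t)\in\ker M_{au},
	\end{equation*}
	are locked motions with $\norm{g}_\Lambda=0$. An uncontrollable mode of this system would give $b\neq0$ with $b^\top M_{au}(\lambda^2I+M_{au}^+K_{au})=b^\top Z(\lambda)=0$, which is excluded. Every state $(w_0,0)$ is thus reached from rest at no cost, and \eqref{energy} gives $w_0^\top K_{uu}w_0\geq0$. Corollary~\ref{CorMain} completes the proof.
	\hfill\qedsymbol
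\end{pf}

The obstruction in (ii) cannot in general be detected by freezing the damping. To see this, take Case P with $k=0$ and $s\geq m+2$, and a singular $K_{uu}\geq0$ whose kernel meets $\ker K_{au}$ only at zero. The form $w^*(|\lambda|^2M_{uu}+K_{uu})w$ is then bounded away from zero on the unit vectors of $\ker Z(\lambda)$, uniformly in $\lambda$. It stays positive when a small multiple of $I$ is subtracted from $K_{uu}$, after which the class is not tolerable. Yet an uncontrollable eigenvalue for a constant $D>0$ would give such a vector $w$ with
\begin{equation*}
	\operatorname{Re}\lambda\;w^*(|\lambda|^2M_{uu}+K_{uu})w+|\lambda|^2w^*Dw=0,
\end{equation*}
and with $K_{uu}w=0$ if $\lambda=0$. This is impossible for $\operatorname{Re}\lambda\geq0$, so every frozen system is stabilisable.

With one passive joint the limits can be written in closed form.

\begin{cor}\label{CorOne}
	Let Assumption~\ref{AssStab} hold, with $s=1$ and $(M_{au},K_{au})\neq0$.
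	\begin{enumerate}[label=(\roman*)]
		\item Consider Case P with any $k\geq0$. If $K_{au}=-\lambda^2M_{au}$ for some $\lambda>0$ and $c^\star$ in \eqref{cstar} is positive, the class is tolerable if and only if $\rho\leq c^\star$. Otherwise it is tolerable for every $\rho\leq\infty$.
		\item Consider Case A with $k\geq1$ and $\rho<\infty$. Put $\alpha=|M_{au}|$, $\gamma=|K_{au}|$ and $\vartheta=\sqrt{2(\alpha\gamma-M_{au}^\top K_{au})}$. The class is tolerable if and only if
		\begin{equation}\label{caseA}
			(\rho K_{uu}+2\gamma\vartheta)(\rho M_{uu}+2\alpha\vartheta)\geq\vartheta^4 .
		\end{equation}
	\end{enumerate}
\end{cor}

\begin{pf}
	Part (i) follows from \eqref{cstar} and Corollary~\ref{CorMain}. In (ii), every smooth $w$ defines a locked motion and $\rho\norm{g}_\Lambda^2=|M_{au}\ddot w+K_{au}w|^2$. Expanding shows that this equals
	\begin{equation*}
		(\alpha\ddot w-\vartheta\dot w+\gamma w)^2+\tfrac{d}{dt}\,\vartheta(\alpha\dot w^2-\vartheta w\dot w+\gamma w^2).
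	\end{equation*}
	For any final state, the integral of the square has infimum zero. Indeed, if $\vartheta>0$, all solutions of $\alpha\ddot w-\vartheta\dot w+\gamma w=0$ start from rest. If $\vartheta=0<\alpha$, multiply such a solution by a cut-off of width $T$, which makes the integral $O(1/T)$. If $\alpha=0$, use a bounded $w$ with short support. The energy condition therefore says that
	\begin{equation*}
		\rho\,\mathcal{E}(w,\dot w)+\vartheta(\alpha\dot w^2-\vartheta w\dot w+\gamma w^2)\geq0
	\end{equation*}
	for all $(w,\dot w)$. The coefficient of $\dot w^2$ is positive, so this is \eqref{caseA}.
	\hfill\qedsymbol
\end{pf}

\section{2-degree of freedom manipulator with one actuator}
Place the manipulator used by \cite{Ferguson2018} in a vertical plane and remove one motor. Let $\theta_1$ be the shoulder angle from the upward vertical and $\theta_2$ the relative elbow angle. The potential energy is $V=g_1\cos\theta_1+g_2\cos(\theta_1+\theta_2)$. At the upright position, in the coordinates $(\theta_1,\theta_2)$,
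\begin{equation*}
	M=\begin{bmatrix}a_1+a_2+2b&a_2+b\\a_2+b&a_2\end{bmatrix},\quad
	K=-\begin{bmatrix}g_1+g_2&g_2\\g_2&g_2\end{bmatrix},
\end{equation*}
with all parameters positive. Whichever joint is passive, Assumption~\ref{AssStab} holds and Corollary~\ref{CorOne} applies with $\lambda^2=g_2/(a_2+b)$.

If the elbow is passive, the system is the Pendubot and
\begin{equation}
	c^\star=b\sqrt{\frac{g_2}{a_2+b}}>0 .
\end{equation}
The values $a_2=0.0725$ and $b=0.0858$ of that paper, with $g_2=2.45$, give $c^\star\approx0.34$. If the elbow friction coefficient varies in a compact subset of $(0,c^\star)$, the controller \eqref{controlLaw} balances the arm locally and rejects a constant torque at the shoulder. No confining controller covers a range that contains $c^\star$. In Case A the same locked motion has negative energy and no cost, so for $k\geq1$ no bound on the actuated block is small enough.

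If the shoulder is passive, the system is the Acrobot and $c^\star=g_1/\lambda-(a_1+b)\lambda$. Every compact range of positive shoulder friction can be tolerated if and only if
\begin{equation}
	g_1(a_2+b)\leq g_2(a_1+b).
\end{equation}
Robustness to friction is thus decided by the mass distribution of the arm.

The inverted pendulum on a cart shows the difference between \eqref{energy} and the dissipation condition. Here $M_{au}\neq0$, $K_{au}=0$ and $K_{uu}<0$. Put $\tau=M^{-1}M_d(0)E$ and suppose that $K_d=\nabla^2V_d(0)>0$. The potential matching equation of IDA-PBC gives $K_d\tau=KE$, so $0<\tau^\top K_d\tau=K_{uu}E^\top\tau$ and $E^\top\tau<0$. With friction at the pivot, \eqref{dissCond} requires $E^\top\tau\geq0$, and therefore every such design violates it. Corollary~\ref{CorOne} nevertheless shows that any compact range of positive pivot friction can be tolerated. For the cart the limitation belongs to the design method, whereas for the Pendubot it belongs to the mechanism.

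\section{Conclusion}
An energy inequality for locked motions was shown to guarantee local integral action for underactuated mechanical systems with unknown, time-varying damping. The controller is a PI law and the closed loop is pH. Under any of (H1)--(H3), the inequality is also necessary for every causal controller that satisfies \eqref{confine}, and so it gives the exact limit on the damping.

For $k=0$ outside (H2) and (H3), only sufficiency has been proved. With several passive joints, the converse uses damping matrices that couple those joints, so it does not decide the case of diagonal friction. It also leaves open whether controllers with larger overshoot, such as vibrational ones, can exploit the nonlinear terms to do better.

\end{document}
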